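# The distance to breakdown of multilevel SIF preconditioning for discretized diffusion problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The multilevel structured incomplete factorization (SIF) preconditioner is known to stay positive definite for the discrete Laplacian, however aggressive the compression. We ask how much the coefficients of that problem must change before the method breaks down. Consider an $N\times N$ mesh with $h=1/(N+1)$, bisected repeatedly in one direction into equal leaves of $m\ge2$ mesh lines, where $48m^{3/2}h<1$. For every truncation rank $1\le r\le N/4$, we show that the distance to breakdown, measured by the largest relative change of a coefficient, lies between $cm^{3/2}h/\sqrt{\log m}$ and $48m^{3/2}h$. Here $c>0$ is an absolute constant. For a fixed leaf width, the distance thus has exact order $h$. With the same type of partitioning in two or three dimensions, we also treat uniformly positive coefficients that are Lipschitz continuous in the direction of bisection. For these, a leaf width independent of the mesh excludes breakdown for all ranks and all numbers of levels.

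## 1. INTRODUCTION

A preconditioner for a symmetric positive definite (SPD) matrix should itself be positive definite. Low-rank approximation of off-diagonal blocks can destroy this property, especially at the low accuracies that make preconditioners cheap.

The SIF technique of Xia and Xin [7], which grew out of [6], scales each off-diagonal block by the inverse factors of the neighboring diagonal blocks before compressing it. With one level, the result is always SPD. With $l$ levels and tolerance $\tau$, the guarantee in [7] needs $[(1+\tau)^l-1]\kappa(A)<1$, where $\kappa(A)$ is the condition number. For a discretized diffusion problem, this forces $\tau=O(h^2)$.

Xin, Xia, Cauley, and Balakrishnan [8] removed this requirement for the 2D and 3D discrete Laplacians. Their proof diagonalizes all the blocks in one eigenvector basis, and they take the result as evidence that SIF is robust much more widely. Other work obtains positive definiteness from different algorithms, such as enhanced SIF [5], the hierarchically semiseparable constructions in [9, 10], and the sparse factorizations in [3]. These results do not say when SIF itself fails.

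Here we ask *how far the model problem of [8] is from a diffusion problem on which multilevel SIF breaks down*. To our knowledge, this distance has not been studied. We keep the partitioning by mesh slices used in [8], with equal leaves of $m\ge2$ slices, and assume exact arithmetic. There are three results.

1. **Small perturbations are harmless.** In 2D and 3D, relative coefficient changes up to $c\min\{1,m^{3/2}h\}/\sqrt{\log m}$ never cause breakdown, for any ranks (Theorem 3.1). No gap between kept and dropped singular values is needed.

2. **This is sharp up to a factor $O(\sqrt{\log m})$.** In 2D, if $48m^{3/2}h<1$, an explicit perturbation of that size causes breakdown for every rank $1\le r\le N/4$ (Theorem 4.1). Hence the robustness found in [8] holds on no mesh-independent neighborhood of the constant coefficient in the maximum norm.

3. **Lipschitz coefficients need only a bounded leaf width.** Suppose the coefficient is at least $1/2$ and has Lipschitz constant $K$ in the direction of bisection. Then a leaf width of order $(1+K)^3\log(2+K)$ excludes breakdown on all meshes and for all ranks (Corollary 3.1). No regularity is needed in the other directions.

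Section 2 describes the setting. Section 3 proves the robustness results, and Section 4 constructs the examples of breakdown. The following notation is used.

- $|x|$ is the Euclidean norm, $|x|_W^2=x^TWx$, and $\|\cdot\|$ is the matrix 2-norm.
- $A\succeq B$ means that $A-B$ is positive semidefinite.
- $U,V,Z$ are block vectors with blocks $u_k,v_k,z_k$.
- $H_p=1+\frac12+\dots+\frac1p$. Note that $H_m\le3\log m$ for $m\ge2$.

## 2. MULTILEVEL SIF PRECONDITIONING FOR DIFFUSION PROBLEMS

### 2.1. Review of the scheme

Let $A$ be block tridiagonal with $M=2^lm$ block rows, called *slices*, where $m\ge2$ and

$$A_{kk}=W_{k-1}+W_k+T_k,\qquad A_{k,k+1}=A_{k+1,k}=-W_k. \tag{1}$$

The matrices $W_0,\dots,W_M$ and $T_1,\dots,T_M$ are SPD.

The 5-point and 7-point discretizations of $-\nabla\cdot(a\nabla u)$ on the unit square or cube, with Dirichlet conditions, have this form after multiplication by $h^2$. In that case $M=N$, $h=1/(N+1)$, and each mesh edge carries the value of $a$ at its midpoint. The diagonal matrix $W_k$ holds the coefficients of the edges between slices $k$ and $k+1$, and $T_k$ comes from the edges within slice $k$. The model problem has $a\equiv1$.

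Bisect $\{1,\dots,M\}$ evenly $l$ times. The resulting intervals are the *nodes*, and the *width* of a node is its number of slices. Let $A_{\mathcal I}$ be the diagonal block for a node $\mathcal I$.

At a leaf, SIF sets $\tilde A_{\mathcal I}=A_{\mathcal I}$. At a node with children $\mathcal I_1,\mathcal I_2$, it takes factorizations $\tilde A_{\mathcal I_i}=\tilde L_i\tilde L_i^T$ and a truncated SVD $\tilde C$ of $C=\tilde L_1^{-1}A_{\mathcal I_1,\mathcal I_2}\tilde L_2^{-T}$. It then sets

$$\tilde A_{\mathcal I}=\begin{pmatrix}\tilde A_{\mathcal I_1}&\tilde L_1\tilde C\tilde L_2^T\\ \tilde L_2\tilde C^T\tilde L_1^T&\tilde A_{\mathcal I_2}\end{pmatrix}.$$

The scheme *breaks down* if some $\tilde A_{\mathcal I}$ is not SPD. Otherwise, the matrix $\tilde A$ at the root is the preconditioner. The last index $k$ of $\mathcal I_1$ is called a *cut*.

### 2.2. The approximation at a cut

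The next lemma holds for any square factors $\tilde L_i$, so our results cover both the Cholesky and the ULV versions in [7, 8].

**Lemma 2.1.** *Suppose $\tilde A_{\mathcal I_1}$ and $\tilde A_{\mathcal I_2}$ are SPD. Let $S$ and $S'$ be their Schur complements onto slices $k$ and $k+1$, respectively. The nonzero singular values of $C$ are those of $C_0=S^{-1/2}W_kS'^{-1/2}$. The compression changes only the block $-W_k$ in position $(k,k+1)$ and its transpose. That block becomes $-B_k$, where*

$$B_k=S^{1/2}\Pi S^{-1/2}W_k=W_kS'^{-1/2}\Pi'S'^{1/2} \tag{2}$$

*and $\Pi,\Pi'$ are the orthogonal projectors onto the kept left and right singular vectors of $C_0$.*

*Proof.* Let $P,P'$ embed the two slices into the children. Since $S^{-1}=P^T\tilde A_{\mathcal I_1}^{-1}P$, the matrix $Q=\tilde L_1^{-1}PS^{1/2}$ has orthonormal columns. So does $Q'=\tilde L_2^{-1}P'S'^{1/2}$. We have $C=-QC_0Q'^T$, and hence $\tilde C=-Q\Pi C_0Q'^T=-QC_0\Pi'Q'^T$. Scaling back gives (2). ∎

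We put $B_k=W_k$ when $k$ is not a cut. Then $\tilde A_{\mathcal I}$ is block tridiagonal, with the diagonal blocks of $A_{\mathcal I}$ and with superdiagonal blocks $-B_k$.

In the explicit form derived in [8], $B_k$ is an orthogonal projector. By (2), it is in general an *oblique* projector even when $W_k=I$. This obliqueness is what can make the preconditioner indefinite.

## 3. ROBUSTNESS FOR VARIABLE COEFFICIENTS

Throughout this section, we assume that for some $0<h\le1/M$,

$$W_k\succeq\tfrac12I,\qquad T_k\succeq h^2I\qquad\text{for all }k. \tag{3}$$

This holds for the discretizations above when $a\ge1/2$, since then $T_k\succeq2\sin^2(\pi h/2)I$. We also assume one of the following, where $c>0$ is a sufficiently small absolute constant.

**(i)** $\|W_k-I\|\le\varepsilon$ for all $k$, and $\varepsilon\sqrt{\log m}\le c\min\{1,m^{3/2}h\}$.

**(ii)** $\|W_{k+1}-W_k\|\le Kh$ for all $k$, and $K^2(1+K)\log m\le cm$.

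We will show that the negative energy created at a cut is at most a fixed fraction of a weighted energy of the two children.

### 3.1. Weighted energies

Let $\mathcal I=\{a+1,\dots,b-1\}$ be a node. A *weight* for $\mathcal I$ is a symmetric function $q\ge0$ on $[a,b]^2$ that is concave in each variable separately. Define

$$e_k(U)=|u_k|_{W_k}^2+|u_{k+1}|_{W_k}^2-2u_k^TB_ku_{k+1},$$

$$\tilde E^q_{\mathcal I}(U)=\sum_{k=a+1}^{b-1}q(k,k)|u_k|_{T_k}^2+\sum_{k=a+1}^{b-2}q(k,k+1)\,e_k(U).$$

Let $E^q_{\mathcal I}\ge0$ be the same form with each $e_k(U)$ replaced by $|u_k-u_{k+1}|^2_{W_k}$. With two arguments, these symbols denote the associated symmetric bilinear forms. Note that

$$U^T\tilde A_{\mathcal I}U=\tilde E^1_{\mathcal I}(U)+|u_{a+1}|^2_{W_a}+|u_{b-1}|^2_{W_{b-1}}. \tag{4}$$

Fix $\eta=1/50$ and $\mu=(1+2\eta)^2/4=0.2704$. If $\mathcal I$ has children of width $\nu$ and cut $k=a+\nu$, put

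$$s=1+1/\nu,\qquad \chi_1(x)=(x-a)/\nu,\qquad\chi_2(x)=(b-x)/\nu.$$

Write $\chi\otimes\chi$ for the function $\chi(x)\chi(y)$. Our goal is the *cut inequality*

$$e_k(U)\ \ge\ \frac14|u_k-u_{k+1}|_{W_k}^2-\frac\mu s\sum_{i=1}^2\tilde E_{\mathcal I_i}^{\chi_i\otimes\chi_i}(U)\qquad\text{for all }U. \tag{5}$$

Call a node *controlled* if the scheme has produced $\tilde A_{\mathcal I}$ and (5) holds at every cut between slices of $\mathcal I$. Leaves are trivially controlled. For $n=m,2m,4m,\dots$, let

$$\theta_n=\frac14\prod_{\nu=m,2m,\dots,n/2}\bigl(1-\mu(1+1/\nu)^2\bigr).$$

Each factor exceeds $1/3$ and equals $(1-\mu)(1-O(1/\nu))$. Since $\sum1/\nu\le1$ and $1-\mu>2^{-0.46}$, there is an absolute $c_0>0$ with

$$\theta_n\ge c_0(m/n)^{0.46}. \tag{6}$$

Case (ii) will depend on this exponent being less than $1/2$. We also use the weights

$$\psi_t(x,y)=\tfrac12\bigl(\min\{b-x,t\}+\min\{b-y,t\}\bigr).$$

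**Lemma 3.1.** *Let $\mathcal I$ be a controlled node of width $n$. Then $\tilde E^q_{\mathcal I}\ge\theta_nE^q_{\mathcal I}$ for every weight $q$. In particular, $\tilde A_{\mathcal I}\succeq\theta_nA_{\mathcal I}$. Moreover,*

$$\tilde E_{\mathcal I}^{\psi_m}(U)\ge\frac14\sum_{d=1}^{m-1}d\,|u_{b-d}-u_{b-d-1}|^2. \tag{7}$$

*Proof.* The first claim is clear at a leaf. At any other node, (5) gives

$$\tilde E^q_{\mathcal I}(U)\ge\tilde E^{q_1}_{\mathcal I_1}(U)+\tilde E^{q_2}_{\mathcal I_2}(U)+\tfrac14q(k,k+1)|u_k-u_{k+1}|^2_{W_k}, \tag{8}$$

where $q_i=q-(\mu/s)\,q(k,k+1)\,\chi_i\otimes\chi_i$. The subtracted term is affine in each variable, so $q_i$ is separately concave.

For $x,y\in[a,k+1]$, concavity and nonnegativity of $q$ give

$$q(x,y)\ge s^{-2}\chi_1(x)\chi_1(y)\,q(k+1,k+1).$$

Concavity on $[k,b]$ gives $q(k+1,k+1)\ge q(k,k+1)/s$. Hence $q_1\ge(1-\mu s^2)q$ on $[a,k+1]^2$, and likewise for $q_2$ on $[k,b]^2$. Thus $q_1,q_2$ are weights for the children, and the first claim follows from (8) by induction. The second follows from (4).

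For (7), start with $q=\psi_m$ and apply (8) repeatedly to the right child until the last leaf is reached. All the other terms produced are nonnegative, and all the weights are at most $m$. The weight on the last leaf is therefore at least

$$\psi_m(x,y)-\mu m(b-x)(b-y)\sum_{\nu=m,2m,\dots}\nu^{-2}\ \ge\ \psi_m(x,y)-\frac{(b-x)(b-y)}{2m}.$$

At $(b-d-1,b-d)$ with $1\le d<m$, this is $d+\frac12-\frac{d(d+1)}{2m}\ge\frac d2$. Now use $W_k\succeq\frac12I$. ∎

### 3.2. Estimates for harmonic extensions

In this subsection, $\mathcal I$ is a controlled node, relabeled as $\{1,\dots,n\}$. Let $S$ be the Schur complement of $\tilde A_{\mathcal I}$ onto slice $n$. The *harmonic extension* $Z$ of a vector $z$ is defined by

$$\tilde A_{\mathcal I}Z=(0,\dots,0,Sz).$$

Then $z_n=z$, and we put $z_0=0$. Let $p=m$ in case (i) and $p=\lceil n/(1+K)\rceil$ in case (ii).

The following lemma shows that the energy of $Z$ is concentrated near slice $n$. Its proof adapts the classical Littlewood–Paley argument of testing a harmonic function against itself times the distance to the boundary.

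**Lemma 3.2.** *We have*

$$\sum_{j=1}^n\min\{n+1-j,p\}\,|z_j-z_{j-1}|^2\le16\,\theta_n^{-1}|z|_S^2.$$

*Proof.* Write $y_d=z_{n+1-d}$ and $\hat W_d=W_{n-d}$. For integers $1\le t\le n$, let $G_t=t|z_1|^2_{W_0}+\tilde E^{\psi_t}_{\mathcal I}(Z)$. By Lemma 3.1 and (3),

$$G_t\ge\frac{\theta_n}2\sum_{d=1}^n\min\{d,t\}|y_d-y_{d+1}|^2\ge0.$$

It thus suffices to prove $G_p\le8|z|_S^2$.

For scalars $\varphi_j$, let $\varphi Z=(\varphi_jz_j)$. Whatever $B_j$ is, we have

$$e_j(Z,\varphi Z)=\frac{\varphi_j+\varphi_{j+1}}2e_j(Z)+\frac{\varphi_j-\varphi_{j+1}}2\bigl(|z_j|_{W_j}^2-|z_{j+1}|_{W_j}^2\bigr).$$

Take $\varphi_j=\min\{n+1-j,t\}$. Then $(\varphi Z)^T\tilde A_{\mathcal I}Z=|z|_S^2$, and so

$$|z|_S^2=|y_1|^2_{\hat W_0}+G_t+\frac12\sum_{d=1}^{t-1}\bigl(|y_{d+1}|^2_{\hat W_d}-|y_d|^2_{\hat W_d}\bigr). \tag{9}$$

*Case (i).* Put

$$X=\sum_{d<m}d|y_d-y_{d+1}|^2,\qquad Y=\max_{d\le m}|y_d|,\qquad\Gamma=|z|_S^2+\varepsilon Y\sqrt{H_mX}.$$

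For $t\le m$, replacing $\hat W_d$ by $I$ changes the $d$th summand in (9) by at most $2\varepsilon Y|y_d-y_{d+1}|$. The sum then telescopes. Since $|y_1|^2_{\hat W_0}\ge\frac12|y_1|^2$, the Cauchy–Schwarz inequality gives

$$G_t+\tfrac12|y_t|^2\le\Gamma,\qquad1\le t\le m.$$

Hence $Y^2\le2\Gamma$, and $X\le4\Gamma$ by (7). It follows that $\Gamma\le|z|_S^2+\varepsilon\sqrt{8H_m}\,\Gamma$. For small $c$ we have $\varepsilon\sqrt{8H_m}\le1/2$, and so $G_m\le\Gamma\le2|z|_S^2$.

*Case (ii).* The sum in (9) equals

$$|y_t|^2_{\hat W_{t-1}}-|y_1|^2_{\hat W_0}-\sum_{d=1}^{t-1}y_d^T(\hat W_d-\hat W_{d-1})y_d.$$

By (3), the numbers $g_t=G_t+\frac12|y_t|^2_{\hat W_{t-1}}$ therefore satisfy $g_t\le|z|_S^2+2Kh\sum_{d<t}g_d$. Since $(p-1)Kh\le nh\le1$, induction on $t$ gives

$$G_p\le g_p\le(1+2Kh)^{p-1}|z|_S^2\le8|z|_S^2.\qquad∎$$

Now let $\chi_j=j/n$ and $s=1+1/n$, and abbreviate $\mathcal E=\tilde E_{\mathcal I}^{\chi\otimes\chi}$. This form is positive semidefinite by Lemma 3.1. Direct expansion gives

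$$e_j(\chi U,\chi V)=\chi_j\chi_{j+1}e_j(U,V)+\frac1n\bigl(\chi_{j+1}u_{j+1}^TW_jv_{j+1}-\chi_ju_j^TW_jv_j\bigr).$$

Summing over $j$ yields

$$(\chi U)^T\tilde A_{\mathcal I}(\chi V)=\mathcal E(U,V)+s\,u_n^TW_nv_n+\Phi(\chi U,V), \tag{10}$$

where

$$\Phi(Z,V)=\frac1n\sum_{j=1}^nz_j^T(W_{j-1}-W_j)v_j.$$

This is a block version of the standard ground state representation (see, e.g., [1]). The term $\Phi$ vanishes for constant $W_j$. We next show that it is small when its first argument is harmonic.

**Lemma 3.3.** *If $Z$ is the harmonic extension of $z$, then $|\Phi(Z,V)|\le\eta\,|z|_S\,\mathcal E(V)^{1/2}$ for all $V$.*

*Proof.* Let $F_j=W_j-W_n$ and $\omega=\max_{0\le j\le n}\|F_j\|$. Summation by parts gives

$$n\Phi(Z,V)=\sum_{j=1}^n(z_j-z_{j-1})^TF_{j-1}v_j+\sum_{j=1}^{n-1}z_j^TF_j(v_{j+1}-v_j).$$

Put $\rho_j=\sum_{i=j}^{n-1}|v_{i+1}-v_i|$ and $w_j=|v_n|+\rho_j$. Using $|v_j|\le w_j$ and $|z_j|\le\sum_{i\le j}|z_i-z_{i-1}|$, we get

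$$n|\Phi(Z,V)|\le2\omega\sum_{j=1}^n|z_j-z_{j-1}|\,w_j. \tag{11}$$

Hardy's inequality in its dual form [2, Theorem 331] states that $\sum_j(\sum_{i\ge j}x_i)^2\le4\sum_jj^2x_j^2$ for $x_j\ge0$. Together with (3) and $nh\le1$, it gives

$$|\rho|^2\le\frac8{h^2}\sum_{j<n}\chi_j\chi_{j+1}|v_{j+1}-v_j|_{W_j}^2.$$

Also, $|\chi V|^2\le h^{-2}\sum_j\chi_j^2|v_j|_{T_j}^2$. From $|v_n|\le|v_j|+\rho_j$ and $\sum_j\chi_j^2\ge n/3$, we have $\sqrt{n/3}\,|v_n|\le|\chi V|+|\rho|$. Since $3+8(1+\sqrt3)^2<64$, it follows that

$$|w|\le\sqrt3\,|\chi V|+(1+\sqrt3)|\rho|\le\frac8hE_{\mathcal I}^{\chi\otimes\chi}(V)^{1/2}\le\frac8{h\sqrt{\theta_n}}\,\mathcal E(V)^{1/2}.$$

The sequence $w_j^2$ is nonincreasing. The sequence $1/\min\{n+1-j,p\}$ is nondecreasing and has mean at most $H_p/p$. By Chebyshev's sum inequality,

$$\sum_{j=1}^n\frac{w_j^2}{\min\{n+1-j,p\}}\le\frac{H_p}p|w|^2.$$

Applying the Cauchy–Schwarz inequality and Lemma 3.2 to (11), we obtain the claim with $\eta$ replaced by

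$$\eta_n=\frac{64\,\omega}{nh\,\theta_n}\sqrt{H_p/p}.$$

In case (i), $\omega\le2\varepsilon$, $p=m$, and $n\theta_n\ge c_0m$ by (6). Hence

$$\eta_n\le\frac{128\,\varepsilon\sqrt{H_m}}{c_0\,m^{3/2}h}.$$

In case (ii), $\omega\le Knh$ and $H_p/p\le(1+K)H_n/n$. With $x=n/m\ge1$, we have $H_n\le H_m(1+\log x)$. Hence

$$\eta_n^2\le\Bigl(\frac{64}{c_0}\Bigr)^2\,\frac{K^2(1+K)H_m}m\cdot\frac{1+\log x}{x^{0.08}}.$$

The last factor is bounded on $x\ge1$. In both cases, $\eta_n\le\eta$ for all $n$ if $c$ is small enough. ∎

### 3.3. Positive definiteness of the multilevel preconditioner

One more lemma closes the induction over the levels.

**Lemma 3.4.** *If both children of a node are controlled, then so is the node.*

*Proof.* The children have SPD approximations by Lemma 3.1, so Lemma 2.1 applies. Use the notation of Section 3.2 for the left child. Write $W=W_k$, $u=u_k$, $v=u_{k+1}$, and

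$$z=u-sS^{-1}Wv.$$

An orthogonal projector $\Pi$ satisfies $2x^T(I-\Pi)y\ge-\frac12|x-y|^2$. Take $x=s^{-1/2}S^{1/2}u$ and $y=s^{1/2}S^{-1/2}Wv$. By (2),

$$e_k(U)=|u-v|_W^2+2u^T(W-B_k)v\ge|u-v|_W^2-\frac1{2s}|z|_S^2. \tag{12}$$

To bound $|z|_S$, write the harmonic extension of $z$ as $Z=\chi V$, and put

$$P^2=\mathcal E(V)+s|z|_W^2,\qquad Q^2=\mathcal E(U)+s|u-v|_W^2.$$

By (10) and Lemma 3.3,

$$P^2=|z|_S^2-\Phi(Z,V)\le|z|_S^2+\eta|z|_SP.$$

Thus $P\le(1+\eta)|z|_S$. Since $z^TSu=Z^T\tilde A_{\mathcal I_1}(\chi U)$, a second use of (10) gives

$$|z|_S^2=z^TSu-s\,z^TWv=\mathcal E(V,U)+s\,z^TW(u-v)+\Phi(Z,U)\le PQ+\eta|z|_SQ.$$

Hence $|z|_S\le(1+2\eta)Q$, and (12) becomes

$$e_k(U)\ge(1-2\mu)|u-v|_W^2-\frac{2\mu}s\tilde E_{\mathcal I_1}^{\chi_1\otimes\chi_1}(U).$$

All the assumptions are invariant under reversing the order of the slices. The second formula in (2) therefore gives the same bound with the right child in place of the left. Averaging the two bounds and using $1-2\mu>1/4$ proves (5). ∎

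**Theorem 3.1.** *There are absolute constants $c,c_0>0$ with the following property. Let $A$ be as in (1) with $M=2^lm$ and $m\ge2$. Assume (3) and either (i) or (ii). Then the $l$-level SIF scheme does not break down, and*

$$\tilde A\succeq c_0\,2^{-0.46\,l}A.$$

*The rank at each node, and the choice among equal singular values, may be arbitrary.*

*Proof.* The leaves are controlled, so every node is controlled by Lemma 3.4. Apply Lemma 3.1 and (6). ∎

Case (ii) immediately gives the following.

**Corollary 3.1.** *Let $a\ge1/2$ on the unit square or cube have Lipschitz constant $K$ in the direction of bisection. There is a number $m_0(K)=O((1+K)^3\log(2+K))$ such that SIF with leaf width $m\ge m_0(K)$ does not break down on the 5-point or 7-point matrix, for any $N=2^lm$ and any ranks.*

**Remark 1.** For a 5-point matrix with coefficients in $[1/2,3/2]$, we have $S,S'\preceq9I$. All singular values of $C_0$ are then at least $1/18$. On fine meshes, the condition in [7] thus permits no truncation at all, whereas Theorem 3.1 permits any truncation under (i) or (ii).

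## 4. BREAKDOWN NEAR THE 2D MODEL PROBLEM

### 4.1. A perturbation and its decomposition

Let $M=N=2^lm$ with $m\ge2$ and $l\ge1$. Let $h=1/(N+1)$ and $0<\varepsilon<1$. In (1), take the $N\times N$ blocks

$$T_k=T=\operatorname{tridiag}(-1,2,-1),\qquad W_k=I+\varepsilon_kJ,\qquad J=\operatorname{diag}(1,-1,1,\dots,-1), \tag{13}$$

where

$$\varepsilon_k=\begin{cases}\varepsilon,&k\equiv m-1\pmod{2m},\\-\varepsilon,&k\equiv m+1\pmod{2m},\\0,&\text{otherwise.}\end{cases}$$

This is the 5-point matrix for $a(x,y)=1-g(x)\cos(\pi y/h)$, where $g$ is any function with $g((k+\frac12)h)=\varepsilon_k$. It is a diagonally dominant Stieltjes matrix. (A Stieltjes matrix is an SPD matrix with nonpositive off-diagonal entries.) At each cut $k$,

$$W_k=I,\qquad\varepsilon_{k+i}=-\varepsilon_{k-i}. \tag{14}$$

As in [8], we use the eigenvectors of $T$. They are $f_j=\sqrt{2h}\,(\sin ij\pi h)_{i=1}^N$, with eigenvalues $t_j=4\sin^2(j\pi h/2)$. We have $Jf_j=f_{N+1-j}$ and $t_{N+1-j}=4-t_j$.

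Thus $A$ splits orthogonally into $N/2$ block tridiagonal matrices with $2\times2$ blocks, which we call *ladders*. Ladder $j$ acts on $\operatorname{span}\{f_j,Jf_j\}$ in each slice, and $0<t_j<2$. In the basis $(f_j\pm Jf_j)/\sqrt2$,

$$T=\begin{pmatrix}2&t_j-2\\t_j-2&2\end{pmatrix},\qquad W_k=\begin{pmatrix}1+\varepsilon_k&0\\0&1-\varepsilon_k\end{pmatrix},\qquad f_j=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}.$$

Each ladder is a Stieltjes matrix in this basis. Let $R$ be the matrix that swaps the two basis vectors.

We use the fact that a Stieltjes matrix has an entrywise nonnegative inverse [4]. By the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, inversion then reverses the entrywise order between Stieltjes matrices.

### 4.2. Explicit form of the preconditioner

The next lemma identifies what SIF keeps at every level.

**Lemma 4.1.** *Apply SIF to (13) with a fixed rank $1\le r\le N/4$, and suppose it does not break down. At each cut, the truncation is unique and keeps exactly the larger singular value of each of the ladders $1,\dots,r$. In ladder $j\le r$, let $\alpha,\gamma$ be the diagonal entries of $S$. Then*

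$$B_k=\frac12\begin{pmatrix}1&\sqrt{\alpha/\gamma}\\\sqrt{\gamma/\alpha}&1\end{pmatrix},\qquad f_j^TB_kf_j\ge1+\frac{(\alpha-\gamma)^2}{256}. \tag{15}$$

*Proof.* Assume the claims at all cuts inside the two children. Their approximations then split into ladders, and these are Stieltjes matrices. In ladder $j$, the matrix $A_{kk}-S$ is therefore entrywise nonnegative, so

$$S=\begin{pmatrix}\alpha&-\beta\\-\beta&\gamma\end{pmatrix},\qquad\sqrt{\alpha\gamma}>\beta\ge2-t_j,\qquad\alpha+\gamma\le8.$$

By (14), reversing the slices and conjugating by $R$ in every ladder maps $A_{\mathcal I_1}$ to $A_{\mathcal I_2}$. The earlier truncations are unique, so they respect this symmetry. Hence $S'=RSR$ and $C_0=(S^{-1/2}RS^{-1/2})R$.

The eigenvalues of $RS$ are $-\beta\pm\sqrt{\alpha\gamma}$. The singular values in ladder $j$ are thus

$$\sigma_j^+=\frac1{\sqrt{\alpha\gamma}-\beta}=\max_{x\ne0}\frac{x^TRx}{x^TSx},\qquad\sigma_j^-=\frac1{\sqrt{\alpha\gamma}+\beta}<\frac1{4-2t_j}. \tag{16}$$

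Let $\hat S$ be the Schur complement onto slice $k$ of the adjacent leaf alone. Define $\hat\sigma_j$ as $\sigma_j^+$ is defined, with $\hat S$ in place of $S$. We make three observations.

1. We have $S\preceq\hat S$, so $\sigma_j^+\ge\hat\sigma_j$. Equality holds for $j>r$, because those ladders were disconnected at all earlier cuts.

2. The numbers $\hat\sigma_j$ strictly decrease with $j$. Indeed, $\hat S=A_{kk}-W_{k-1}GW_{k-1}$, where $G$ is a diagonal block of the inverse of the ladder on the other $m-1$ slices of the leaf. The entries of $G$ do not increase with $t_j$. So the diagonal entries of $\hat S$ do not decrease, and the modulus of its off-diagonal entry strictly decreases.

3. Taking $x=f_j$ in the maximum gives $\hat\sigma_j\ge1/(f_j^TA_{kk}f_j)=1/(2+t_j)$.

Since $t_r<4\sin^2(\pi/8)<2/3$, we obtain

$$\sigma_j^+\ge\hat\sigma_r>\tfrac38>\sigma_j^-\quad(j\le r),\qquad\sigma_j^-<\sigma_j^+<\hat\sigma_r\quad(j>r).$$

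This proves the first claim.

The maximum in (16) is attained at $x=(\sqrt\gamma,\sqrt\alpha)^T$, for which $Rx=\sigma_j^+Sx$. The kept left singular vector is parallel to $S^{1/2}x$. By (2), $B_k=Rxx^T/(x^TRx)$, which is the matrix in (15). Finally,

$$f_j^TB_kf_j=1+\frac{(\alpha-\gamma)^2}{4\sqrt{\alpha\gamma}\,(\sqrt\alpha+\sqrt\gamma)^2},$$

and the denominator is at most $256$ because $\alpha+\gamma\le8$. ∎

Thus no truncation weakens the coupling of the smoothest mode $f_1$ across a cut. At the finest level, the coupling is strengthened by a definite amount.

**Lemma 4.2.** *Under the assumptions of Lemma 4.1, at the cuts $k=m,3m,\dots,N-m$,*

$$f_1^TB_kf_1\ge1+\Bigl(\frac{3\varepsilon}{32m}\Bigr)^2.$$

*Proof.* By periodicity, we may take $k=m$. Work in ladder 1, now in the basis $f_1,Jf_1$. In this basis $T=\operatorname{diag}(t_1,4-t_1)$, the off-diagonal entry of $W_{m-1}$ is $\varepsilon$, and that of $S$ is $(\alpha-\gamma)/2$.

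Since $W_0=\dots=W_{m-2}=I$, block elimination gives

$$S=I+T+(W_{m-1}^{-1}+\Lambda_{m-1}^{-1})^{-1},\qquad\Lambda_1=I+T,\qquad\Lambda_{i+1}=T+(I+\Lambda_i^{-1})^{-1}.$$

By induction, $\Lambda_i$ is diagonal, $\Lambda_i\succeq I/i$, and $\Lambda_i\succeq T$. So $\Lambda_{m-1}=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1\ge1/(m-1)$ and $\lambda_2\ge3$. Inverting the $2\times2$ matrix gives

$$\frac{\alpha-\gamma}2=\frac{\varepsilon}{1+\lambda_1^{-1}+\lambda_2^{-1}+(1-\varepsilon^2)\lambda_1^{-1}\lambda_2^{-1}}\ge\frac\varepsilon{(1+\lambda_1^{-1})(1+\lambda_2^{-1})}\ge\frac{3\varepsilon}{4m}.$$

Insert this into (15). ∎

### 4.3. The distance to breakdown

The two lemmas let us exhibit a vector of negative energy.

**Theorem 4.1.** *Let $N=2^lm$, $m\ge2$, $h=1/(N+1)$, and $48m^{3/2}h\le\varepsilon<1$. Then the $l$-level SIF scheme breaks down on the matrix (13) for every fixed rank $1\le r\le N/4$.*

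*Proof.* Suppose it does not. Let $u_k=\xi_kf_1$ with $\xi_k=\sin(k\pi h)>0$. Since $f_1^TW_kf_1=1$ for all $k$,

$$U^TAU=2t_1\sum_{k=1}^N\xi_k^2=t_1/h\le\pi^2h.$$

By Lemmas 4.1 and 4.2,

$$U^T\tilde AU=U^TAU-2\sum_{\text{cuts }k}(f_1^TB_kf_1-1)\xi_k\xi_{k+1}\le\pi^2h-2\Bigl(\frac{3\varepsilon}{32m}\Bigr)^2\sum_{k=m,3m,\dots,N-m}\xi_k\xi_{k+1}.$$

Using $2\xi_k\xi_{k+1}=\cos(\pi h)-\cos((2k+1)\pi h)$, the last sum equals

$$\frac{N\cos(\pi h)}{4m}+\frac{\sin(\pi h)}{2\sin(2m\pi h)}\ \ge\ \frac{N\cos(\pi h)}{4m}.$$

With $\varepsilon\ge48m^{3/2}h$, we get

$$U^T\tilde AU\le h\Bigl(\pi^2-\frac{81}8\,Nh\cos(\pi h)\Bigr).$$

The hypotheses imply $h<1/135$, so $Nh\cos(\pi h)>0.99$. The right-hand side is then negative, which contradicts the positive definiteness of $\tilde A$. ∎

For example, on a $1024\times1024$ mesh with leaves of two lines, a coefficient change of 14% causes breakdown for all ranks from 1 to 256.

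We can now answer the question in the introduction. Let $\varepsilon_*(N,m,r)$ be the infimum of those $\varepsilon\in(0,1)$ for which rank-$r$ SIF with leaf width $m$ can break down on some 5-point matrix with all edge coefficients in $[1-\varepsilon,1+\varepsilon]$.

**Corollary 4.1.** *There is an absolute constant $c>0$ such that, if $N=2^lm$, $m\ge2$, $48m^{3/2}h<1$, and $1\le r\le N/4$, then*

$$\frac{c\,m^{3/2}h}{\sqrt{\log m}}\ \le\ \varepsilon_*(N,m,r)\ \le\ 48\,m^{3/2}h.$$

*In particular, $\varepsilon_*=\Theta(h)$ for each fixed $m\ge2$, uniformly in these ranks.*

*Proof.* For $\varepsilon\le1/2$, such matrices satisfy (3) and $\|W_k-I\|\le\varepsilon$. The lower bound is then case (i) of Theorem 3.1. The upper bound is Theorem 4.1. ∎

**Remark 2.** Neither bound involves $r$. Raising the rank from $1$ to $N/4$ changes the distance by at most a factor $O(\sqrt{\log m})$, while widening the leaves increases it almost like $m^{3/2}$.

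**Remark 3.** The leaf width in Corollary 3.1 must grow with $K$. Take $\varepsilon=48m^{3/2}h$ and let $g$ in Section 4.1 be piecewise linear. On fine meshes, $a\ge1/2$ and $a$ has Lipschitz constant $48m^{3/2}$ in $x$. Hence no leaf width with $2\le m\le(K/48)^{2/3}$ is safe for all the coefficients in that corollary.

## 5. CONCLUSIONS

For slice partitions with equal leaves of a fixed width $m\ge2$, and for ranks $1\le r\le N/4$, the 2D model problem lies at distance $\Theta(h)$ from the diffusion problems on which multilevel SIF breaks down. The failure in our examples comes from oblique projections at the finest cuts, which strengthen the coupling of the smoothest mode. Wider leaves suppress this effect. For uniformly positive coefficients that are Lipschitz in the direction of bisection, a mesh-independent width is enough.

Two gaps remain. We have not decided whether the factor $\sqrt{\log m}$ in Corollary 4.1 is necessary. For large $K$, we have located the required leaf width only between the orders $K^{2/3}$ and $K^3\log K$. Leaves of a single slice and partitions that alternate directions are not covered.
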